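# Three Letters, No Extra Characters: A Quadratic Query-Length Threshold for Non-Adaptive DTW Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Li, Woodruff, Zhang and Zhang showed that $2n$ fixed binary queries of length $O(n)$ to a dynamic time warping (DTW) oracle identify a binary sequence of length at most $n$ as far as any binary queries can. They suggested that larger alphabets cost only a constant factor more. We show that this fails when the oracle measures DTW on the larger alphabet itself.

Let both inputs and queries be over $\{0,1,\dots,\tau\}$, for a fixed $\tau\ge2$. There is a constant $c>0$ such that, for every $L$ with $n\le L\le cn^2$, it takes $2^{\Theta(n)}$ non-adaptive queries of length at most $L$ to separate all pairs of inputs that queries of this length can separate. The lower bound also holds for randomized algorithms and for $p$-DTW with any fixed $p\ge1$. For ordinary DTW, the upper limit on $L$ is optimal up to a constant factor: $O(n^5)$ non-adaptive queries of length $O(n^2)$ determine the answer to every query over the alphabet.

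## 1 Introduction

We study how much of a hidden sequence $s$, of length at most $n$, can be learned from its DTW distances to query sequences fixed in advance. Such queries embed the inputs into a vector space, with one coordinate per query. One would like a short list of queries that loses no information.

Hu et al. [HLW+23] introduced this problem for binary inputs. They found distinct inputs that no binary query tells apart, so without *extra characters* one can recover only an equivalence class. They proved that $2n$ non-adaptive queries of length $O(n)$ recover this class, and that $\Omega(n)$ are needed. They later showed that the single extra character $1/2$ permits exact recovery with at most $3n$ queries [HLW+26].

For larger alphabets, [HLW+23] proposes encoding the characters in binary at a constant-factor cost, and asks whether a dedicated strategy can do better. Encoding, however, changes the distance that the oracle must report. We ask what happens when the oracle reports the DTW distance between the sequences as they are. The answer is that one more letter turns the linear bound into an exponential one.

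### 1.1 Our Contribution and Results

**Assumptions.** The alphabet is $\Sigma=\{0,1,\dots,\tau\}$ for a fixed integer $\tau\ge2$. Inputs are nonempty sequences over $\Sigma$ of length at most $n$, and $n$ is sufficiently large. Queries are also over $\Sigma$, except in Section 6. Constants may depend on $\tau$ and on the exponent $p$ of $p$-DTW.

**Levels of recovery.** A query *distinguishes* two inputs if it has different distances to them. Two inputs are *$L$-equivalent* if no query of length at most $L$ distinguishes them, and *equivalent* if no query does. Recovering the $L$-equivalence class is the most that queries of length at most $L$ can achieve.

#### 1.1.1 Lower Bounds for Short Queries

**Theorem 1.1 (Exponential Lower Bound).** *For every fixed $p\ge1$ there is $c>0$ such that the following holds whenever $n\le L\le cn^2$. The number of non-adaptive $p$-DTW queries of length at most $L$ needed to recover every input up to $L$-equivalence is $2^{\Theta(n)}$. A randomized non-adaptive algorithm with at most $2^{cn}$ such queries succeeds on some input with probability at most $\frac12+2^{-cn}$.*

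Taking $L=n$ gives a statement about embeddings. Represent each sequence of length at most $n$ by its distances to anchors from the same set. For $\Sigma=\{0,1,2\}$, exponentially many anchors are needed to separate all the pairs that the full distance matrix separates.

If we ask for the full equivalence class, no number of short queries is enough.

**Theorem 1.2 (Short Queries Are Incomplete).** *For every fixed $p\ge1$ there is $c>0$ such that two inputs exist which are distinguished by a $p$-DTW query of length $O(n^2)$ and by none of length at most $cn^2$.*

#### 1.1.2 Recovery with Long Queries

Both barriers disappear at quadratic length.

**Theorem 1.3 (Polynomial Upper Bound).** *For ordinary DTW ($p=1$), there is an explicit set of $O(n^5)$ queries, each of length $O(n^2)$, that distinguishes every two inequivalent inputs.*

**Summary.** Table 1 compares these results with the binary case.

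| Input alphabet | Extra characters | Query length | Number of queries | Level of recovery | Position |
|---|---|---|---|---|---|
| $\{0,1\}$ | 0 | $O(n)$ | $\Theta(n)$ | Equivalence class | [HLW+23] |
| $\{0,1\}$ | 1 | $\le n$ | $\le3n$ | Exact | [HLW+26] |
| $\Sigma$ | 0 | $\le L$, for $n\le L\le cn^2$ | $2^{\Theta(n)}$ | $L$-equivalence class | Theorem 1.1 |
| $\Sigma$ | 0 | $\le cn^2$ | Impossible | Equivalence class | Theorem 1.2 |
| $\Sigma$ | 0 | $O(n^2)$ | $O(n^5)$ | Equivalence class | Theorem 1.3 |
| $\Sigma$ | 2 | $\le n$ | $\le n+1$ | Exact | Proposition 6.1 |

*Table 1: Non-adaptive recovery from an ordinary DTW oracle.*

### 1.2 Paper Roadmap

Section 2 fixes notation and Section 3 explains the ideas. Section 4 proves Theorems 1.1 and 1.2, and Section 5 proves Theorem 1.3. Section 6 treats extra characters. Sections 7 and 8 discuss related work and open problems.

## 2 Preliminaries

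We write $|x|$ for the length of a sequence $x$, $x[i,j]$ for a substring, and $\bar x$ for the reversal. A *run* is a maximal substring of equal characters. The *condensed expression* keeps one character from each run.

**Definition 2.1 (Matching).** A *matching* of $s$ and $q$ is a sequence of edges $(i,j)$ from $(1,1)$ to $(|s|,|q|)$ in which each step raises one or both coordinates by 1. The edge $(i,j)$ costs $|s[i]-q[j]|^p$. We write $D(s,q)$ for the least total cost of a matching.

The $p$-DTW distance is $D^{1/p}$, so we may assume that the oracle returns $D$. Let $M=\tau^p$ be the largest cost of an edge.

**Lemma 2.2 (Local Changes).**

(a) *The edges on a substring $x$ of $s$ match $x$ with a substring $y$ of $q$. If $x$ is replaced by a nonempty $x'$, these edges may be replaced by any matching of $x'$ and $y$.*

(b) *Inserting a character into $s$ raises $D(s,q)$ by at most $M$. Lengthening a run never lowers it.*

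(c) *Deleting a proper substring of $s$ raises the cost of a matching by at most $M$ for each query character matched only to that substring.*

(d) *Suppose $x$ starts and ends with $a$ and has no character above $a$, and the least character of $y$ is $a$. Then*
$$D(x,y)=\sum_i(a-x[i])^p+\sum_j(y[j]-a)^p .$$

*Proof.* Part (a) is immediate. For (b), attach the new character to a query character of a neighbor; conversely, merging two equal adjacent characters does not raise the cost. For (c), attach the affected query characters to a surviving neighbor.

For (d), each edge $(i,j)$ costs at least $(a-x[i])^p+(y[j]-a)^p$, and every character has an edge. To attain the bound, match one $a$ of $y$ to all of $x$, the earlier characters of $y$ to $x[1]$, and the later ones to the last character of $x$. ∎

**Theorem 2.3 (Bounded Differences, [McD89]).** *Let $f$ be a function of $k$ independent random variables such that changing one variable changes $f$ by at most $B$. Then $\Pr[f\ge \mathbb Ef+t]\le\exp(-2t^2/(kB^2))$ for all $t\ge0$.*

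## 3 Our Techniques

**The lower bound.** Our input contains two long runs of zeros, of lengths $Z$ and $Z+1$, separated by $\delta$ *peaks* such as $121$. On both sides lies a long stretch of peaks separated by runs of zeros of random length 1 or 2. The input differs from its own reversal only in the order of the two long runs.

To detect this order, a query must treat the two runs differently, for example by matching one of them to a 0 and the other to a 1. The matching would save $Z$ by extending that 0 over both runs. It can do so if it pushes about $\delta$ peaks of the query into the random stretch.

A fixed query of length $L$ has $O(L/n)$ characters per peak on average. Making room therefore costs $O(\delta L/n)$ in expectation, and this cost is sharply concentrated. We choose the parameters so that it is well below $Z$.

A query that knows the random lengths can do better. It spends half of its length on a small fraction of the peaks, which makes those peaks expensive to compress. It also copies the random pattern, which makes them expensive to slide.

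**The upper bound.** With quadratic length, every peak can be made too expensive to compress, so a query can isolate any maximal two-letter substring of the input. This reveals all run lengths except those of 0-runs between 1's and of $\tau$-runs between $(\tau-1)$'s. For these runs, we identify sums of lengths that determine all DTW distances, and measure the sums one scale at a time.

## 4 Hardness Results without Extra Characters

**Theorem 4.1 (Hard Distribution).** *For every fixed $p\ge1$ there is $c>0$ such that, whenever $n\le L\le cn^2$, there is a random input $s$ with the following properties.*

1. *With probability at least $1-2^{-cn}$, some query of length at most $L$ distinguishes $s$ from $\bar s$.*
2. *Each fixed query of length at most $L$ distinguishes them with probability at most $2^{-2cn}$.*

### 4.1 The Hard Inputs

**Parameters.** Set
$$m=\Big\lfloor\frac n{20\tau}\Big\rfloor,\qquad T=\Big\lfloor\frac m{4000\tau^2M}\Big\rfloor,\qquad Z=\Big\lfloor\frac T{10^5}\Big\rfloor,$$
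$$w=\Big\lfloor\frac L{20\tau T}\Big\rfloor,\qquad \delta=\Big\lfloor\frac{2Z}w\Big\rfloor+2,\qquad d=6\tau\delta .$$
The numbers $m,T,Z$ are $\Theta(n)$ and do not depend on $L$. Take $c$ small enough that $cn^2\le Zm/(96\tau M)$.

Since $L\ge20\tau m$, we have $w\ge1$. Hence $w\ge L/(40\tau T)$ and $\delta\le80\tau ZT/L+2$. It follows that
$$\frac{2dML}m\le\frac{960\tau^2MZT}m+\frac{24\tau ML}m\le\frac Z2. \tag{1}$$
We also have $\delta w>2Z$, $2\le\delta\le T$ and $d\le m$.

**Input construction.** A *peak* is the sequence $\Lambda=1\,2\cdots\tau\cdots2\,1$, and its *top* is the character $\tau$. Let $V=\Lambda^\delta$. For $b\in\{0,1\}^m$, let
$$u=u(b)=\Lambda0^{1+b_1}\,\Lambda0^{1+b_2}\cdots\Lambda0^{1+b_m},\qquad s_b=u\;V\,0^{Z}\,V\,0^{Z+1}\,V\;\bar u .$$
Then $|s_b|\le2m(2\tau+1)+6\tau\delta+2Z+1\le n$. The reversal $\bar s_b$ is $s_b$ with its two *long runs* exchanged.

We call each $\Lambda0^{1+b_i}$ a *period*. The 0-runs of $u$ and $\bar u$ are the *short runs*, and the part between $u$ and $\bar u$ is the *middle*.

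### 4.2 A Fixed Query Fails

Say that $b$ *absorbs* a sequence $y$ if every $t\in\Sigma^*$ with $|t|\le d$ satisfies
$$D(u,y)<D(ut,y)+Z-dM .$$

**Lemma 4.2.** *If $|y|\le L$, then a uniformly random $b$ fails to absorb $y$ with probability at most $\exp(-Z^2/(4M^2m))$.*

*Proof.* Extend $b$ to $m+d$ random bits, and let $u_k$ consist of the first $k$ periods. For $k\ge m$, take an optimal matching of $u_{k+1}$ and $y$, and delete a uniformly random period. The remaining sequence is distributed as $u_k$. On average, at most $L/(k+1)$ query characters are matched only to the deleted period. Lemma 2.2(c) therefore gives
$$\mathbb E\,D(u_k,y)\le\mathbb E\,D(u_{k+1},y)+ML/m .$$

Thus $f=D(u_m,y)-D(u_{m+d},y)$ has mean at most $dML/m$. Changing a bit from 0 to 1 raises each of the two terms by an amount in $[0,M]$, so it changes $f$ by at most $M$. By Theorem 2.3, we have $f<dML/m+Z/2$ except with the stated probability.

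Suppose this inequality holds. Every period contains every character, so $u_{m+d}$ arises from $ut$ by at most $(2\tau+1)d$ insertions. Hence
$$D(u,y)<D(ut,y)+(2\tau+1)dM+dML/m+Z/2 .$$
The lemma follows from (1) and $L/m\ge2\tau+2$. ∎

**Lemma 4.3.** *If $b$ absorbs every prefix of $q$ and of $\bar q$, then $D(s_b,q)=D(\bar s_b,q)$.*

*Proof.* Let $S$ be either input, and fix an optimal matching of $S$ and $q$. Let $a$ be the least query character matched to the middle.

**Claim 4.4.** *Each long run is matched to a query character equal to $a$.*

*Proof of claim.* Suppose the long run $R$ is not. Take an edge $(i,j)$ with $i$ in the middle and $q[j]=a$. Reversing both sequences if necessary, assume that $i$ lies to the right of $R$. Let $C$ be the cost of the edges up to and including $(i,j)$. Let $\nu$ be the number of zeros of long runs in $S[1,i]$.

Contract $R$ to the single character $a+1$. If $S[1,i]$ contains part of the other long run, contract that part to the single character $a$. Replacing a zero by $a'$ saves at least $(a')^p$ on each of its edges to a query character $x\ge a'$, because $(x-a')^p\le x^p-(a')^p$. The contractions therefore save at least $\nu a^p+Z$.

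They turn $S[1,i]$ into $ut$ with $|t|\le3|V|+2\le d$. Since $b$ absorbs $q[1,j]$,
$$D(u,q[1,j])<C-\nu a^p-dM .$$
Now match $u$ optimally with $q[1,j]$, and match $q[j]$ to every position of the middle up to $i$. The latter edges cost at most $\nu a^p+dM$. We reach the edge $(i,j)$ at a cost below $C$, which contradicts optimality. □

For each long run $R$, consider the substring $a\cdots1\,R\,1\cdots a$, which is $R$ itself if $a=0$. These two substrings lie in the middle, and they are disjoint because $\delta\ge2$. By the claim, each is matched to a query substring whose least character is $a$.

By Lemma 2.2(d), the optimal cost of each part is $|R|a^p$ plus a term that does not depend on $|R|$. We can thus exchange the lengths of the long runs at no cost, so $D(\bar S,q)\le D(S,q)$. This holds for both choices of $S$. ∎

### 4.3 A Tailored Query Succeeds

**Query construction.** Both inputs have $N=2m+3\delta$ peaks. Call the space between peaks $k$ and $k+1$ *gap $k$*. The long runs lie in gaps $m+\delta$ and $m+2\delta$.

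The query $q_b$ also has $N$ peaks, and every character of peak $k$ is repeated $w_k$ times. The *weight* $w_k$ is $w$ if $m-T<k\le N-m+T$, and 1 otherwise. The query has a single 0 in gap $m+2\delta$. For each $k$ with $b_k=1$, it also has a single 0 in each of the gaps $k$ and $N-k$. All other gaps are empty. Its length is at most $4\tau m+10\tau Tw\le L$.

Call $b$ *repetitive* if there are a set $I\subseteq(m-T,m]$ and a strictly increasing map $\pi:I\to\{1,\dots,m\}$ such that:

- $|I|\ge T-6Z$;
- $k-2Z\le\pi(k)<k$ for all $k\in I$;
- $(b_{\pi(k)},b_k)=(0,1)$ for at most $Z$ values of $k\in I$.

**Lemma 4.5.** *If $b$ is not repetitive, then $q_b$ distinguishes $s_b$ from $\bar s_b$.*

*Proof.* Let $|b|$ be the number of ones in $b$, and put $C_0=2(m-|b|)$. Match $s_b$ and $q_b$ peak by peak. Give each 0-run to the query zero in the same gap if there is one, and to a neighboring 1 otherwise. This shows that $D(s_b,q_b)\le C_0+Z$.

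Suppose that some matching of $\bar s_b$ and $q_b$ also costs at most $C_0+Z$. We show that $b$ is repetitive.

Let $A$ be the first long run of $\bar s_b$, which has length $Z+1$. A query zero *touches* a 0-run if it is matched to one of its characters. The *reduced cost* of an edge is its cost, less 1 if its input character lies in an untouched 0-run. Reduced costs are nonnegative; let $Y$ be their sum. The matching costs at least $Y$ plus the total length of the untouched 0-runs.

**Claim 4.6.** *Some query zero $z^*$ touches $A$, and $Y\le2Z$. At most $Z$ other query zeros fail to touch a short run of length 2.*

*Proof of claim.* The short runs have total length $C_0+4|b|$, and there are $2|b|+1$ query zeros. A query zero that touches $k$ runs is matched to at least $k-1$ whole peaks, which adds at least $4(k-1)$ to $Y$. So if each query zero designates one of the runs it touches, if any, the remaining touched short runs have total length at most $Y/2$.

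If neither long run is touched, the cost is at least $(2Z+1)+(C_0-2)+Y/2$, which exceeds $C_0+Z$. Hence some query zero $z^*$ touches a long run. Choose $z^*$ to touch $A$ if possible, and let it designate a long run.

Let $\beta$ count the other query zeros that touch no short run of length 2. The designated short runs have total length at most $4|b|-\beta$. The cost is therefore at least $C_0+\beta+Y/2$, plus $Z+1$ if $A$ is untouched. The claim follows. □

Say that query peak $k$ is *anchored* at input peak $i$ if one of its characters $\tau$ is matched to the top of peak $i$. Let $\pi(k)$ be the first such $i$, provided that query peak $k-1$ is not also anchored there. Otherwise, or if there is no such $i$, call $k$ *unmapped*. Monotonicity of the matching makes $\pi$ strictly increasing.

**Claim 4.7.** *The unmapped peaks have total weight at most $2Z$.*

*Proof of claim.* If peak $k$ is not anchored, each of its $w_k$ characters $\tau$ has an edge of reduced cost at least 1. If it shares an anchor with peak $k-1$, its first $w_k$ ones are matched to that top, at cost at least 1 each. These charges use distinct query characters, so their sum is at most $Y$. □

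In particular, at most $2Z$ query peaks are unmapped, and at most $2Z$ input peaks lie outside the image of $\pi$. Fewer than $\delta$ peaks of weight $w$ are unmapped, since $\delta w>2Z$.

The zero $z^*$ touches gap $m+\delta$ of the input. There are two cases for its gap in the query.

*Case 1. Its gap is at least $m+2\delta$.* Put $K=m+2\delta$. The mapped query peaks up to $K$ are sent to input peaks up to $K-\delta$.

*Case 2. Its gap is at most $m$.* Renumber the peaks and gaps from the right, and put $K=m+3\delta$. The same statement then holds.

In either numbering, gap $k\le m$ contains $0^{1+b_k}$ in the input and $0^{b_k}$ in the query.

Take a mapped $k\in(m-T,K]$. All query peaks in $(k,K]$ have weight $w$, so more than $K-k-\delta$ of them are mapped. Their images lie in $(\pi(k),K-\delta]$. Thus $\pi(k)<k$. Also $\pi(k)\ge k-2Z$, since at most $2Z$ peaks are unmapped.

Let $I$ be the set of $k\in(m-T,m]$ such that $k$ and $k+1$ are mapped and $\pi(k+1)=\pi(k)+1$. Unmapped peaks exclude at most $4Z$ values of $k$. Each other excluded value skips its own input peak outside the image of $\pi$. Hence $|I|\ge T-6Z$.

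If $k\in I$ and $b_k=1$, the query zero in gap $k$ can touch only the run $0^{1+b_{\pi(k)}}$. By Claim 4.6, at most $Z$ such $k$ have $b_{\pi(k)}=0$. So $b$ is repetitive. ∎

**Lemma 4.8.** *A uniformly random $b$ is repetitive with probability at most $\exp(-T/256)$.*

*Proof.* Given $I$, the map $\pi$ is determined by its image, which omits at most $8Z$ integers of $(m-T-2Z,m]$. The number of choices of $(I,\pi)$ is therefore at most
$$\binom T{\le6Z}\binom{T+2Z}{\le8Z}\le(T/Z)^{14Z}\le\exp(T/256).$$

Fix one choice. The pairs $\{\pi(k),k\}$ are the edges of disjoint paths, so we can select $J\ge|I|/2\ge T/4$ disjoint pairs. Each has $(b_{\pi(k)},b_k)=(0,1)$ independently with probability $1/4$. Since $Z\le J/8$, Theorem 2.3 shows that at most $Z$ of them do so with probability at most $\exp(-J/32)\le\exp(-T/128)$. A union bound finishes the proof. ∎

### 4.4 Proofs of the Lower Bounds

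*Proof of Theorem 4.1.* Take $s=s_b$ for a uniformly random $b$. Lemmas 4.5 and 4.8 give the first property. By Lemmas 4.2 and 4.3, a fixed query distinguishes the pair with probability at most $2L\exp(-Z^2/(4M^2m))=2^{-\Omega(n)}$. Decreasing $c$ gives the second property. ∎

*Proof of Theorem 1.1.* Fix at most $2^{cn}$ queries. With probability at least $1-2\cdot2^{-cn}$, the inputs $s$ and $\bar s$ give the same answers but are not $L$-equivalent. An algorithm is then wrong on at least one of them. Averaging over its random choices proves both lower bounds.

For the upper bound, add queries one at a time, each splitting a current class of inputs. This stops after fewer than $(\tau+1)^{n+1}$ steps. ∎

*Proof of Theorem 1.2.* Take $L=\lfloor cn^2\rfloor$ and $b=0^m$. In the proof of Lemma 4.2, extend $b$ by zeros. All periods are now equal, so deleting the cheapest one at each step gives $f\le dML/m$ for every $y$ of length at most $L$. Thus $b$ absorbs every such $y$. By Lemma 4.3, no query of length at most $L$ distinguishes $s_b$ from $\bar s_b$.

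Now give every peak of $q_b$ weight $2Z+1$, so that its length is $O(n^2)$. The bound $D(s_b,q_b)\le C_0+Z$ and Claims 4.6 and 4.7 hold for arbitrary weights. If $D(\bar s_b,q_b)\le C_0+Z$, then every peak is mapped and $\pi$ is the identity. The only query zero lies in gap $m+2\delta$, so it cannot touch $A$. This contradicts Claim 4.6. ∎

## 5 Recovery with Long Queries w.r.t. Equivalence Classes

This section proves Theorem 1.3. Throughout it, $p=1$.

**Query construction.** A sequence is *alternating* if it uses at most two characters and has no equal neighbors. Let $W=2\tau n+1$. Write $\langle z\rangle$ for $z$ with each character replaced by a *heavy block* of $W$ copies. A *probe* is a nonempty query
$$\langle z_1\rangle\langle z_2\rangle\,x^h\,\langle z_3\rangle\langle z_4\rangle,$$
where $x\in\Sigma$, $0\le h\le n$, and each $z_i$ is alternating of length at most $n$, possibly empty. There are $O(n^5)$ probes, each of length $O(n^2)$. The family is closed under reversal and under the map $a\mapsto\tau-a$.

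We say that the probes *determine* a quantity if it is the same for any two inputs with the same answers.

A heavy block is *anchored* if one of its characters is matched to an equal input character. An unanchored block costs at least $W$. If $z_1z_2z_3z_4$ is a nonempty subsequence of $s$, matching each block to its occurrence gives a matching of cost at most $2\tau n$. In that case every optimal matching anchors all heavy blocks.

### 5.1 Recovering Most Runs

**Lemma 5.1.** *The probes determine the condensed expression $c_1\cdots c_k$ of $s$.*

*Proof.* Suppose $z$ has no equal neighbors. Then $D(s,\langle z\rangle)<W$ exactly when $z$ is a subsequence of $c_1\cdots c_k$.

Let $\rho_0$ be empty and let $\rho_1=c_1$. For $i\ge2$, let $\rho_i$ be the longest alternating subsequence of $c_1\cdots c_i$ over $\{c_{i-1},c_i\}$ that ends in $c_i$. It is not a subsequence of $c_1\cdots c_{i-1}$, since otherwise $c_{i-1}c_i$ could be appended to it.

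Suppose two different condensed expressions $c,c'$ agree on exactly their first $i$ characters. If $c'$ ends there, then $\langle\rho_{i+1}\rangle$ distinguishes the inputs, and the case in which $c$ ends there is symmetric.

Otherwise, take the longest alternating subsequences $\alpha$ and $\alpha'$ of the two remainders over $\{c_{i+1},c'_{i+1}\}$. They start with $c_{i+1}$ and $c'_{i+1}$, respectively. Assume $|\alpha|\ge|\alpha'|$. Then $\alpha$ is not a subsequence of the remainder of $c'$, since $c'_{i+1}\alpha$ would be one too. So $\langle\rho_i\rangle\langle\alpha\rangle$ distinguishes the inputs. ∎

Let $z$ be a substring of $s$ that consists of whole runs and uses at most two characters. Assume that the characters $e$ before it and $e'$ after it do not occur in $z$. Define
$$D_z(y)=D(eze',\,eye'),$$
omitting $e$ or $e'$ if $z$ is at an end of $s$.

**Lemma 5.2 (Isolation).** *The probes determine $D_z(y)$ for each $y=\langle z_2\rangle x^h\langle z_3\rangle$ such that $z_2z_3$ is a nonempty subsequence of $z$. They also determine it for empty $y$, provided that $z\ne s$ and $z$ is not flanked by two equal characters.*

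*Proof.* Let $z$ lie between runs $i$ and $j$. Let $\rho'_j$ be defined like $\rho_i$, but from the right. Consider the probe $\langle\rho_i\rangle y\langle\rho'_j\rangle$, omitting an outer factor if $z$ is at that end.

In an optimal matching, the last block of $\langle\rho_i\rangle$ is anchored in run $i$ or later. The first block of $\langle\rho'_j\rangle$ is anchored in run $j$ or earlier. Neither anchor lies in $z$. They lie in different runs, because either $e\ne e'$ or a block of $y$ is anchored between them. Hence they lie in runs $i$ and $j$.

All edges between run $i$ and its anchored block cost zero. We can therefore reroute the matching, at no extra cost, through the last characters of that run and that block. Likewise, we can route it through the first characters of run $j$ and its block.

The answer is thus $D_z(y)$ plus a term independent of $y$. This term is the answer when $y$ is the heavy copy of the condensed expression of $z$, since then $D_z(y)=0$. ∎

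**Lemma 5.3.** *The probes determine the length of every run, except possibly for 0-runs between two 1's and $\tau$-runs between two $(\tau-1)$'s.*

*Proof.* If $s$ is a single run, a one-character probe suffices. Otherwise let $R$ be a run of the character $a$. If $R$ is at an end of $s$ or has two different neighbors, take $z=R$ and $y$ empty. Then $D_z(y)$ is a known positive multiple of $|R|$.

Now let both neighbors equal $a'$. Outside the two excepted cases, some $x\in\Sigma\setminus\{a,a'\}$ satisfies $|x-a|\le|x-a'|$. Let $z$ be the maximal substring over $\{a,a'\}$ containing $R$. Form $y$ from the heavy copy of its condensed expression by replacing the block for $R$ with $x^h$, where $1\le h\le n$.

The heavy blocks beside $x^h$ are anchored in $z$, so $x^h$ is matched inside $z$. Hence $D_z(y)\ge h|x-a|$, and equality is attained when $h\ge|R|$.

Conversely, equality forces each $x$ to have one edge and all other edges to cost zero. The query characters before $x^h$ then match only runs before $R$, and those after it match only runs after $R$. So $h\ge|R|$. The least $h$ giving equality is therefore $|R|$. ∎

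### 5.2 What Matters about the Remaining Runs

By symmetry, we consider only the 0-runs between 1's. Let $z$ be a maximal substring of $s$ over $\{0,1\}$ that contains such a run. Its *core* $v$ is obtained by removing its leading and trailing zeros. Lemma 5.3 determines the numbers of these zeros and the lengths of all 1-runs of $z$.

**Definition 5.4 (Climb).** The *gain* of a binary sequence is its number of ones minus its number of zeros. Its *depth* is the largest value of $-\mathrm{gain}$ over its substrings, including the empty one. A *climb* is a nonempty substring made of whole runs, all of whose nonempty prefixes and suffixes have positive gain.

When two sequences have the same list of 1-run lengths, we transfer a climb from one to the other by its first and last 1-runs.

**Lemma 5.5.** *Let $v,v'$ be cores with the same list of 1-run lengths. Suppose every climb of $1^nv1^n$ has the same length when transferred to $1^nv'1^n$. Then $D(v',q)\le D(v,q)$ for every query $q$.*

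*Proof.* Call an input character *covered* if it is matched to a query zero. Choose an optimal matching of $v$ and $q$ with the most covered characters. By the matching in the proof of Lemma 2.2(d), each 0-run is covered either entirely or not at all.

Let $\sigma$ be a maximal uncovered substring that does not start $v$. We claim that all its nonempty prefixes have positive gain. Otherwise some prefix $P$ ending at the end of a 0-run has gain at most 0.

Let $q[t]$ be the last query zero matched to the character before $\sigma$, and let $q[j]$ be the last query character matched to $P$. The characters $q[t+1],\dots,q[j]$ are nonzero. Their edges to $P$ and to the character before it cost at least
$$\sum_{t<k\le j}(q[k]-1)+\#\text{zeros}(P).$$
Instead, match $q[t]$ to $P$, and match these characters to the 1 that follows $P$. The new edges cost at most the same sum with $\#\text{ones}(P)$ in place of $\#\text{zeros}(P)$. The cost does not rise and more characters are covered, a contradiction.

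The symmetric statement holds for suffixes. So every maximal uncovered substring $\sigma$ starts and ends with 1, and it extends to a climb of $1^nv1^n$ by completing its end runs. The corresponding substring of $v'$ thus has the same length and the same number of zeros.

Let $y$ be the query substring matched to $\sigma$. It contains no zero, so an edge $(i,j)$ costs $(y[j]-1)+(1-\sigma[i])$. It follows that
$$D(\sigma,y)=\#\text{zeros}(\sigma)+\sum_j(y[j]-1)+(\min y-1)\max(0,|\sigma|-|y|).$$
To attain this value, put any surplus query characters on $\sigma[1]$, and any surplus input characters on a least character of $y$.

Each uncovered part therefore has the same optimal cost in $v'$. By Lemma 2.2(d), the optimal cost of a covered 0-run does not depend on its length. Lemma 2.2(a) completes the proof. ∎

### 5.3 Measuring the Climbs

Let $\hat z$ be $1^n$ followed by the part of $z$ from its first 1 to its last 0.

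**Lemma 5.6 (Levels).** *For each integer $0\le\lambda\le n$, put $\theta=\lambda+\frac12$. There are disjoint climbs $U_0,\dots,U_r$ of $\hat z$, in order and with $U_0$ a prefix, that have the following properties.*

(a) *Each $U_j$ has depth at most $\lambda$ and gain greater than $\lambda$. The stretch between two consecutive ones has gain at most $-\lambda-1$.*

(b) *Every climb of depth at most $\lambda$ and gain greater than $\lambda$ lies inside some $U_j$.*

(c) *For any disjoint, possibly empty substrings $S_0,\dots,S_{r'}$, in order,*
$$\sum_i(\mathrm{gain}(S_i)-\theta)\le\sum_j(\mathrm{gain}(U_j)-\theta).$$
*Equality requires $r'=r$ and $S_j\supseteq U_j$ for all $j$.*

*Proof.* Let $f_t$ be the gain of the prefix of length $t$. Set $g_0=0$, and let $g_t$ be the point of $[f_t-\theta,f_t]$ nearest to $g_{t-1}$. At a *rise* ($g_t>g_{t-1}$) we have $g_t=f_t-\theta$. At a *fall* ($g_t<g_{t-1}$) we have $g_t=f_t$.

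Group the rises into maximal *phases* that are not interrupted by a fall. For phase $j$, let $\omega_j$ be its last rise. Let $\alpha_j$ be the last index before its first rise at which $g=f$. Define $U_j$ to occupy the positions $(\alpha_j,\omega_j]$. The first run is longer than $\theta$, so $\alpha_0=0$.

(a) On $U_j$ the function $g$ is nondecreasing, and $\mathrm{gain}(U_j)=g_{\omega_j}-g_{\alpha_j}+\theta$. Together with $g\le f\le g+\theta$, this gives the bounds on gain and depth. It also shows that $f$ has its unique maximum over $[\alpha_j,\omega_j]$ at $\omega_j$. By the choice of $\alpha_j$, it has its unique minimum at $\alpha_j$.

The character after $U_j$ is 0, since a 1 would be another rise. If $\alpha_j>0$, the character before $U_j$ is 0, because $f_{\alpha_j-1}\ge g_{\alpha_j-1}\ge g_{\alpha_j}=f_{\alpha_j}$. So $U_j$ is a climb. Finally, $g_{\alpha_{j+1}}<g_{\omega_j}$, so the stretch between them has gain below $-\theta$.

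(b) Let the climb occupy $(\alpha,\omega]$. By induction on $t\in(\alpha,\omega]$,
$$g_t=\max\Big(g_\alpha,\ \max_{\alpha\le t'\le t}f_{t'}-\theta\Big)<f_t .$$
Since the gain exceeds $\theta$, the index $\omega$ is a rise, say in phase $j$. Then $\omega\le\omega_j$, and the strict inequality above gives $\alpha_j\le\alpha$.

(c) A substring $(\alpha,\omega]$ satisfies $\mathrm{gain}-\theta\le g_\omega-g_\alpha$. The left side of (c) is therefore at most the total increase of $g$, which equals the right side.

Suppose equality holds. Then the $S_i$ contain all rises and no falls. Each of them starts from an index with $g=f$ and ends at one with $g=f-\theta$. Since $f$ is integral and $\theta$ is not, each $S_i$ contains a rise. For the same reason, $g$ is not constant between two consecutive ones, so they belong to different phases. Thus $r'=r$ and $S_j$ contains all of phase $j$. By the choice of $\alpha_j$, it contains $U_j$. ∎

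**Lemma 5.7.** *At every level $\lambda$, the probes determine $r$ and the lengths $|U_1|,\dots,|U_r|$.*

*Proof.* For each $r'\ge0$ such that $(10)^{r'+1}$ is a subsequence of $z$, let $y_{r'}=\langle(10)^{r'+1}\rangle$. Number its blocks of ones from 0 to $r'$.

In an optimal matching for $D_z(y_{r'})$, let $S_i$ consist of the characters of $z$ matched only to block $i$. Here $e$ counts as part of block 0. All heavy blocks are anchored, so $S_0$ contains the leading zeros of $z$ and every $S_i$ ends before the last zero of $z$. Replacing these leading zeros by $1^n$, we view the $S_i$ as substrings of $\hat z$.

Every 0 of $z$ inside an $S_i$ costs at least 1, and so does every 1 outside them. Hence
$$D_z(y_{r'})\ge K-\sum_i\mathrm{gain}(S_i), \tag{2}$$
where $K$ is $n$ plus the number of ones and leading zeros of $z$.

For $r'=r$, matching block $i$ to $U_i$ gives cost $K-\sum_i\mathrm{gain}(U_i)$. By Lemma 5.6(c), $r$ is therefore the unique minimizer of $D_z(y_{r'})+r'\theta$. Lemma 5.2 determines these values.

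Now take $1\le j\le r$ and $1\le h\le n$, and replace block $j$ of $y_r$ by $2^h$. The new block is matched inside $z$, since its neighbors are anchored there. It has at least $\max(h,|S_j|)$ edges, and each costs 1 more than the same edge to a query 1. So (2) holds for the new query with $\max(h,|S_j|)$ added to its right side.

Matching the blocks to the $U_i$ now costs $D_z(y_r)+\max(h,|U_j|)$. By Lemma 5.6(c), the new value equals $D_z(y_r)+h$ exactly when $h\ge|U_j|$. This determines $|U_j|$. ∎

**Lemma 5.8.** *Let $\hat z,\hat z'$ come from corresponding substrings of two inputs with the same answers. Then every climb of either sequence has the same length when transferred to the other.*

*Proof.* We prove two statements by induction on $\lambda$: the lists at level $\lambda$ coincide, and the lemma holds for climbs of depth at most $\lambda$. At level 0, the members of the list and the climbs of depth 0 are exactly the 1-runs.

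Let $\lambda\ge1$. Call the members of level $\lambda-1$ *old* and those of level $\lambda$ *new*. Call an old member *big* if its gain exceeds $\lambda$. By induction, the same members are big in both sequences.

**Claim 5.9.** *The first and last runs of a climb of gain greater than $\lambda$ lie in big old members.*

*Proof of claim.* Take the shortest prefix of gain $\lambda+1$ and extend it to the end of its run. This is a climb of depth at most $\lambda-1$. By Lemma 5.6(b), it lies in an old member, whose gain is at least as large. The argument for the last run is symmetric. □

By Lemma 5.6(b), every big old member lies in a new member. By the claim, every new member begins and ends with a big old member. The new members thus divide the big old members into consecutive groups.

Inside a new member, each stretch between consecutive old members has gain exactly $-\lambda$. This follows from Lemma 5.6(a) at the two levels. The ones in such a stretch are known, so its gain fixes its length.

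By Lemma 5.7, the two new lists have the same size. Suppose they differ, and let $j$ be the last index at which they do. The two versions of $U_j$ end with the same old member but start with different ones. In particular, $j\ge1$.

The version that starts later has the same length in both sequences, because its old members and the stretches between them do. The other version is therefore strictly longer, which contradicts Lemma 5.7. So the new lists coincide.

Finally, let $J$ be a climb of depth exactly $\lambda$. Its gain exceeds $\lambda$, so it lies in a new member and its end runs lie in old members. It consists of its intersections with old members and the whole stretches between them. The intersections are climbs of depth at most $\lambda-1$, and the stretches have gain $-\lambda$ in both sequences. Hence $J$ has the same length in both. ∎

*Proof of Theorem 1.3.* Let $s,s'$ give the same answers to all probes. By Lemmas 5.1 and 5.3, they can differ only in the lengths of the excepted runs.

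Consider corresponding cores $v,v'$. Lemma 5.8 shows that the climbs of $1^nv1^n$ that avoid the last run have the same lengths in $1^nv'1^n$. Its mirror image covers the climbs that avoid the first run. The only other climb is the whole sequence. Its length is also determined, because $D_z(\langle1\rangle)$ is the number of zeros in $z$.

Applying Lemma 5.5 in both directions gives $D(v,q)=D(v',q)$ for all $q$. By Lemma 2.2(a), replacing $v$ by $v'$ inside any sequence changes none of its distances.

Replace the cores one at a time. Then do the same for the cores over $\{\tau-1,\tau\}$, using the symmetry $a\mapsto\tau-a$. This transforms $s$ into $s'$, so the two inputs are equivalent. ∎

## 6 Exact Recovery with Extra Characters

For comparison, we record that two extra characters remove the barrier.

**Proposition 6.1.** *For $p=1$, the extra characters $-\tau$ and $3\tau$ allow exact recovery with $n+1$ non-adaptive queries of length at most $n$.*

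*Proof.* Query the single character $3\tau$, and query $q_a=(3\tau)^a(-\tau)$ for $0\le a<n$. The two one-character queries give $\ell=|s|$ and $\sum_is[i]$. We claim that for $a<\ell$,
$$D(s,q_a)=\sum_{i\le a}(3\tau-s[i])+\sum_{i>a}(\tau+s[i]).$$
The evident matching attains this value.

For the lower bound, suppose $-\tau$ is matched to positions $k+1,\dots,\ell$. If $k\ge a$, the cost exceeds the claimed value by at least $\sum_{a<i\le k}(2\tau-2s[i])\ge0$. If $k<a$, the copies of $3\tau$ have one edge to each of the first $k$ positions and at least $a-k$ further edges, each costing at least $2\tau$. The excess is then at least $\sum_{k<i\le a}2s[i]\ge0$.

Consecutive differences give $s[1],\dots,s[\ell-1]$, and the total gives $s[\ell]$. ∎

## 7 Related Work

**Recovery from distance oracles.** The closest work is [HLW+23, HLW+26], whose DTW results concern binary inputs. Section 5 borrows three devices from [HLW+23]: alternating queries, long query runs that are too costly to mismatch, and a block of varying length that measures part of the input. Lemma 5.1 is in the spirit of reconstructing words from subsequences [DE05].

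For edit distance, [HLW+26] shows that $O(n)$ non-adaptive queries without extra characters suffice over every fixed alphabet. Theorem 1.1 shows that DTW behaves very differently.

**DTW and alphabet size.** Binary DTW reduces to choosing non-adjacent runs of least total length [SFN20], a reduction on which the $2n$-query result rests. It can be computed in linear time [Kus21], while general DTW has conditional quadratic lower bounds [ABW15, BK15]. Braverman et al. [BCK+19] prove lower bounds on the size of DTW sketches over $\{0,1,2\}$. Any input can be stored in $O(n)$ bits, so arguments based on sketch size cannot give an exponential query bound.

**Maximum-scoring segments.** Climbs satisfy the prefix and suffix condition of Ruzzo and Tompa [RT99]. The structure of optimal families of disjoint segments is studied by Csűrös [Csű04]. The function $g$ in Lemma 5.6 is the classical play operator [KP89]. We make no claim of novelty for that lemma and include its proof for completeness.

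## 8 Open Problems

First, Theorem 1.1 concerns non-adaptive queries. Can polynomially many adaptive queries of length $L=O(n)$ recover the $L$-equivalence class of every input?

Second, we have not optimized the exponent in Theorem 1.3, and we have proved that theorem only for $p=1$. What is the right number of quadratic-length queries, and does a polynomial bound hold for all $p$?

Finally, Theorem 1.1 allows no extra characters, and Proposition 6.1 uses two. The complexity of equivalence-class recovery over $\Sigma$ with one extra character and linear-length queries remains open.
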